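# Typical degeneration of quantized ReLU networks with one input

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized ReLU networks of width $W$ and fixed depth $L\ge5$ realize $\exp(\Theta(W^2))$ functions, which matches the number of networks on the logarithmic scale. We show that almost no network contributes to this abundance. Take one input, one output, a fixed symmetric fixed-point alphabet and a fixed depth $L\ge4$. As $W\to\infty$, all but a vanishing fraction of the networks share their function with a fraction $W^{-(c_L+o(1))W}$ of all networks. We determine $c_L$ explicitly. It is quadratic in $L$ and contains an integral of a theta function, which accounts for collisions between rational breakpoints. In the same setting we prove a law of large numbers for the number of breakpoints.

## 1 Notation

Logarithms are natural, $\#A$ is the size of a set $A$, and $y_+=\max(y,0)$. We write $\mathbf H$ for Shannon entropy and $\mathbf I$ for mutual information.

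### 1.1 Neural networks

Fix integers $a,b\ge0$. As in [1], the alphabet is
$$\mathbb Q_a^b=2^{-b}\{-N,\dots,N\},\qquad N=2^{a+b+1}-1 .$$
We put $q=2N+1$, $\sigma^2=N(N+1)/3$ and $\mu=\pi\sigma^4$.

**Definition 1** (Networks and realizations). *The set $\mathcal N(L,W)$ consists of all sequences $\Phi=(A_1,\dots,A_L)$ of affine maps with layout $(1,W,\dots,W,1)$ and with weights and biases in $\mathbb Q_a^b$. The realization of $\Phi$ is*
$$\langle\Phi\rangle=A_L\circ\mathrm{ReLU}\circ A_{L-1}\circ\dots\circ\mathrm{ReLU}\circ A_1:\mathbb R\to\mathbb R .$$
*We write $\mathcal F(L,W)$ for the set of realizations and $B(\Phi)$ for the number of breakpoints of $\langle\Phi\rangle$.*

The families in [1] also contain smaller layouts. These form an exponentially small fraction of the networks and, for $W\ge2$, add no new functions.

## 2 Introduction

Different ReLU networks often realize the same function. Milanta [1] measures this redundancy by comparing $\log\#\mathcal F$ with $\log\#\mathcal N$, and speaks of *degeneration* when the former has smaller order. He proves that degeneration in the width occurs for $L=2,3$, while for $L\ge5$ both quantities are $\Theta(W^2)$. Ou and Bölcskei [2] give covering numbers of quantized networks, and Baldi and Vershynin [3] count the functions of threshold networks.

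Such counts give the same weight to a function with one representation and to a function with very many. They do not say how redundant most *networks* are.

The fraction of networks that realize a given function has been studied as a source of simplicity bias [4]. For uniform quantized weights, Buzaglo et al. [5] bound it from below when the function comes from a narrower network. For a network of full width, their bound reduces to the parameter count.

Breakpoints suggest that the true fraction is much larger. Hanin and Rolnick [6] show, under density assumptions on the parameters, that the expected number of breakpoints along a line is at most proportional to the number of neurons. For wide Gaussian networks with one input, Kogan, Jananthan and Kepner [7] find one breakpoint per hidden neuron on average.

A breakpoint of a quantized network of fixed depth takes $O(\log W)$ bits to describe. One may therefore guess that $O(W\log W)$ bits describe a typical realization. The results above do not cover a fixed alphabet, where breakpoints are rational and can coincide. They also do not say how much independent information the breakpoints carry. We settle both points, including the leading constants.

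## 3 Problem

**Definition 2** (Information content). *For $\Phi\in\mathcal N(L,W)$ let*
$$\iota(\Phi)=\log\frac{\#\mathcal N(L,W)}{\#\{\Psi\in\mathcal N(L,W):\langle\Psi\rangle=\langle\Phi\rangle\}} .$$

Draw $\Phi$ uniformly from $\mathcal N(L,W)$. Then $\mathbb E\,\iota(\Phi)=\mathbf H(\langle\Phi\rangle)\le\log\#\mathcal F(L,W)$. If permutations of neurons were the only redundancy, $\iota(\Phi)$ would have order $W^2$. We ask: **how large is $\iota(\Phi)$ for a typical network?**

## 4 Main result

Throughout, $a,b$ and $L\ge4$ are fixed, $\Phi$ is uniform on $\mathcal N(L,W)$, and $W\to\infty$. The proofs are in the appendices. Both theorems involve the constant
$$\gamma=\frac{3\mu}{\pi^2}\int_0^\infty\Big(1-\exp\Big(-\frac2\mu\sum_{n\ge1}e^{-n^2s}\Big)\Big)\,ds .$$
The inequality $1-e^{-y}<y$ and the identity $\sum n^{-2}=\pi^2/6$ give $0<\gamma<1$. For ternary weights, $\gamma\approx0.49$.

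### 4.1 The information content

**Theorem 1** (Typical degeneration). *We have*
$$\frac{\iota(\Phi)}{W\log W}\longrightarrow c_L:=(L-3)\Big(\frac{3L-8}{4}+\frac\gamma2-\frac1q\Big)$$
*in $L^1$, and hence in probability. In particular, $\mathbf H(\langle\Phi\rangle)=(c_L+o(1))W\log W$.*

**Corollary 1.** *Fix $0<\alpha<1$. The least number of functions that together account for a fraction at least $\alpha$ of $\mathcal N(L,W)$ is $W^{(c_L+o(1))W}$.*

For $L\ge5$, comparison with [1, Theorem 2] shows that a fraction $\exp(-\Theta(W^2))$ of the functions accounts for almost all networks.

### 4.2 The breakpoints

**Theorem 2** (Number of breakpoints). *We have $B(\Phi)/W\to L-3+\gamma-1/q$ in $L^1$.*

The Gaussian value for the mean is $L-1$ [7]. Quantization lowers it in three ways. The first layer has only boundedly many breakpoints, those of the second layer collide, and a fraction $1/q$ of the output weights vanish.

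### 4.3 Where the constant comes from

The proof assigns the following costs to the breakpoints created in hidden layer $\ell$, in units of $\log W$ per breakpoint.

| layer $\ell$ | breakpoints per neuron, $\kappa_\ell$ | position | size of the slope change |
|---|---|---|---|
| $2$ | $\gamma$ | $0$ | $(L-3)/2$ |
| $3,\dots,L-2$ | $1$ | $\ell-2$ | $(L-1-\ell)/2$ |
| $L-1$ | $1-1/q$ | $L-3$ | $0$ |

Summing gives
$$c_L=\sum_{\ell=2}^{L-1}\kappa_\ell\,\frac{L+\ell-5}{2}.\tag{1}$$
The same weights determine both the positions and the sizes. The main difficulty is to prove that these costs nevertheless add up.

## 5 Conclusion

With one input, a typical quantized network degenerates at every fixed depth $L\ge4$. Its parameters hold $\Theta(W^2)$ bits, while its function holds only $\Theta(W\log W)$. The absence of degeneration found in [1] is therefore due to rare networks.

Our results do not determine $\log\#\mathcal F(4,W)$. They also leave open the information content for several inputs and for depth growing with the width.

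## A Zeros of a random neuron

**Conventions.** Fix $0<\varepsilon<1/10$ and let $W$ be large. Positive constants $c,C$ may depend on $a,b,L,\varepsilon$ and may change between occurrences. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$. Terms $o(1)$ are uniform in all indices. An event is *likely* if its probability is at least $1-W^{-c}$.

Besides elementary inequalities and the classical local limit theorem, we use three facts.

- A matrix with at most $W+1$ rows and columns, and with independent centered entries bounded by $N$, has operator norm at most $C\sqrt W$ with probability at least $1-e^{-cW}$ [8, Theorem 4.4.5].
- Suppose a centered process on an interval of length at most $2r$ has increments of subgaussian norm at most $C|t-t'|$. For $x\ge C$, its oscillation exceeds $xr$ with probability at most $2e^{-cx^2}$ (Dudley's inequality [8, Theorem 8.1.6]).
- Suppose a sum of independent centered vectors $X_s$ in $\mathbb R$ or $\mathbb R^2$ has identity covariance. On convex sets, its law differs from the standard Gaussian law by at most $C\sum\mathbb E|X_s|^3$ (Berry–Esseen [9]).

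**Integer coordinates.** Put $x=\cot t$ and $u(t)=(\cos t,\sin t)$ for $0<t<\pi$. Multiply layer $\ell$ by $2^{b\ell}\sin t$. The network becomes
$$g_j^1=\langle w_j^1,u\rangle,\qquad h_j^\ell=(g_j^\ell)_+,\qquad g_j^\ell=\sum_{s=0}^Ww_{js}^\ell h_s^{\ell-1}\quad(\ell\ge2),\qquad f=\sum_{s=0}^Wv_sh_s^{L-1}.$$
Here $1\le j\le W$, and $h_0^\ell=2^{b\ell}\sin t$ carries the biases. All weights are independent and uniform on $\{-N,\dots,N\}$. The functions $f$ and $\langle\Phi\rangle$ determine each other.

Let $\mathcal E_\ell$ denote the parameters of layers $1,\dots,\ell$. Given $\mathcal E_{\ell-1}$, the $g_j^\ell$ are independent copies of a random function $g^\ell$, which has the same law as $-g^\ell$.

Each function $g$ above is continuous and piecewise of the form $\langle p,u\rangle$, with $p\in\mathbb Z^2$ and $|p|\le W^L$. Its *germ* $p_t(g)$ is the vector $p$ valid immediately to the left of $t$. Its *jump* $\Delta_t(g)$ is the change of this vector at $t$. Breakpoints are the points with nonzero jump.

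Call $t$ *rational* if $u(t)$ is orthogonal to a primitive integer vector $\nu_t$, which we choose with positive first coordinate. By continuity, breakpoints are rational and $\Delta_t(g)=J_t(g)\nu_t$ with $J_t(g)\in\mathbb Z$. Both $p_t$ and $J_t$ are additive in $g$. A nonzero vector is orthogonal to $u(t)$ for at most one $t$, so a nonzero jump determines its own location.

A *zero* of $g$ will always mean a point with $g(t)=0$ and $p_t(g)\ne0$. The zeros of the first layer lie in a fixed set $\mathcal Z$ of at most $q^2$ points. On each side of $t$, the coefficient vector of $g_+$ is either $0$ or that of $g$, with the same choice on both sides if $g(t)\neq0$. Hence
$$|\Delta_t(g_+)|\le|\Delta_t(g)|+|p_t(g)|\,\mathbf 1\{t\text{ is a zero of }g\}.\tag{2}$$
Thus a breakpoint of $h_j^\ell$ is a zero of $g_j^\ell$ or of a neuron in an earlier layer. Conversely, a zero of $g$ that is not a breakpoint of $g$ is a breakpoint of $g_+$.

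The next lemma applies the sign symmetry of Hanin and Nica [10] to germs.

**Lemma 1.** *The expected number of zeros of any hidden neuron is at most $1$.*

*Proof.* We show by induction that the joint law of the classes $\pm p_t(h_s^\ell)$, $0\le s\le W$, does not depend on $t$. The bias germ is constant. Given $\mathcal E_{\ell-1}$, the vectors $P_j=p_t(g_j^\ell)$ are independent and symmetric. Their common law depends only on the classes of layer $\ell-1$, and for $\ell=1$ it is fixed.

If $P\ne0$, exactly one of $\langle\pm P,u\rangle$ is positive immediately to the left of $t$. So the ReLU keeps each class $\pm P_j$ or replaces it by $0$, independently and with probability $1/2$ each. This completes the induction.

It follows that $p_t(g^\ell)$ has the law of one fixed vector $P$ for every $t$. The expected number of zeros is therefore $\sum_{t\text{ rational}}\mathbb P(P\ne0,\ P\perp u(t))\le1$. □

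**Cells.** Put
$$\delta=(\log W)^{-2},\qquad\eta=(\log W)^{-3},\qquad\omega=\log\log W .$$
Choose closed intervals $I_1<\dots<I_T$ of length $\delta$ in $[2/\omega,\pi-2/\omega]$, with $T\delta=\pi-o(1)$. We require that these *cells* avoid $\mathcal Z$, have non-rational endpoints, and lie at mutual distance at least $\eta$. Let $y_\tau$ be the point at distance $\eta/2$ to the left of $I_\tau$. For $t$ in any cell,
$$|t-y_\tau|\ge\eta/2,\qquad|\sin(t-y_\tau)|\ge c|t-y_\tau|/\omega .\tag{3}$$
Let $e_\tau$ be the unit vector with $\langle e_\tau,u(t)\rangle=\sin(t-y_\tau)$.

A function *crosses* $I_\tau$ if it has strictly opposite signs at the two endpoints. It *switches at $\tau$* if it is negative on $I_1,\dots,I_{\tau-1}$ and positive on $I_\tau,\dots,I_T$.

**Lemma 2.** *The following events are likely.*

*(a) All weight matrices have norm at most $C\sqrt W$, and all germs of all $g_j^\ell$ have norm at most $R_\ell:=W^{(\ell-1)/2}\log W$.*

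*(b) For $2\le\ell\le L-1$ and all $\tau$, $\ \mathbb P(g^\ell\text{ crosses }I_\tau\mid\mathcal E_{\ell-1})=(1+o(1))\delta/\pi$.*

*(c) For $2\le\ell\le L-1$ and all $\tau$, $\ \mathbb P(g^\ell\text{ switches at }\tau\mid\mathcal E_{\ell-1})\ge W^{-o(1)}$.*

*Proof.* **Step 1: (sizes)** The operator norm bound gives $\sum_s|p_t(h_s^\ell)|^2\le CW^\ell$ for every $t$. Each layer has at most $W^C$ pieces, because jumps have norm at most $2W^L$. Hoeffding's inequality and a union bound now give (a).

Put $\beta=(\sigma^2W/2)^{1/2}$, $\varphi^0=u$ and $\varphi^\ell=\beta^{-\ell}(h_0^\ell,\dots,h_W^\ell)$. For a unit vector $e\in\mathbb R^2$ define
$$z^0(e)=e,\qquad z_0^\ell(e)=0,\qquad z_j^\ell(e)=\langle w_j^\ell,z^{\ell-1}(e)\rangle/\beta .$$
The same estimates show that the following bounds are likely. The map $\varphi^\ell$ is $C$-Lipschitz. The vectors $\varphi^\ell(t)$ and $z^\ell(e)$ have norm at most $C$, and for $\ell\ge1$ their entries are at most $W^{-1/3}$ in absolute value.

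We claim that it is also likely that, for all $t$ and $e$,
$$|\varphi^\ell(t)|^2=1+O(W^{-1/4}),\qquad\langle z^\ell(e),\varphi^\ell(t)\rangle=\langle e,u(t)\rangle+O(W^{-1/4}),\tag{4}$$
and that, for every cell $[t,t']$,
$$|\varphi^\ell(t)-\varphi^\ell(t')|=(1+o(1))\delta .\tag{5}$$
Both statements hold for $\ell=0$.

**Step 2: (crossings)** Assume (4) and (5) at level $\ell-1\ge1$. The angle between $\varphi^{\ell-1}(t)$ and $\varphi^{\ell-1}(t')$ is then $(1+o(1))\delta$. For a random row $w$, put $X=\langle w,\varphi^{\ell-1}(t)\rangle$ and $X'=\langle w,\varphi^{\ell-1}(t')\rangle$. Their covariance matrix has least eigenvalue at least $c\delta^2$.

For a Gaussian pair, the probability of opposite signs is the angle divided by $\pi$. The Berry–Esseen error is $O(\delta^{-3}W^{-1/3})$. This proves (b) for layer $\ell$.

**Step 3: (induction)** Define $X,X'$ in the same way for any $\ell\ge1$, and put $Y=\langle w,z^{\ell-1}(e)\rangle$. The symmetry $w\mapsto-w$ gives
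$$\mathbb EX_+^2=\tfrac12\mathbb EX^2,\qquad\mathbb EYX_+=\tfrac12\mathbb EYX,$$
$$\big|\mathbb E(X_+-X'_+)^2-\tfrac12\mathbb E(X-X')^2\big|\le\mathbb E\big[(X-X')^2\mathbf 1\{XX'<0\}\big].$$
The right side vanishes for $\ell=1$, since cells avoid $\mathcal Z$. For $\ell\ge2$ it is $o(\delta^2)$, by Step 2, Cauchy–Schwarz and the bound $\mathbb E(X-X')^4\le C\delta^4$.

So the two quantities in (4), and the square of the one in (5), have the required conditional means. The bias coordinate adds only $O(1/W)$ to the first and $O(\delta^2/W)$ to the last. The conditional variances are $O(1/W)$, $O(1/W)$ and $O(\delta^4/W)$.

Apply Chebyshev's inequality on a grid of mesh $W^{-1/4}$, for two basis vectors $e$, and for every cell. Lipschitz continuity in $t$ and linearity in $e$ complete the induction.

**Step 4: (switches)** Put $y=y_\tau$ and $z=\omega^3\sigma^{-2}z^{\ell-1}(e_\tau)$. Under a tilted law $\mathbb P^*$, let the entries of $w$ be independent with $\mathbb P^*(w_s=k)=(1+z_sk)/q$. Their means are $\sigma^2z_s$, so by (4),
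$$\langle w,\varphi^{\ell-1}(t)\rangle=\omega^3\sin(t-y)+O(\omega^3W^{-1/4})+n(t).$$
Here $n$ is centered, with increments of subgaussian norm at most $C|t-t'|$.

Berry–Esseen gives $\mathbb P^*(|n(y)|\le\eta)\ge c\eta$. Now apply Dudley's inequality at the $O(\omega)$ dyadic radii $r$ between $\eta/2$ and $2\pi$. Outside an event of probability $C\omega e^{-c\omega^2}=o(\eta)$, each radius satisfies
$$\sup_{|t-y|\le r}|n(t)-n(y)|\le\omega r .$$
Hence, with $\mathbb P^*$-probability at least $c\eta$, we have $|n(t)|\le3\omega|t-y|$ on all cells. By (3), the neuron then switches at $\tau$.

Finally, $\mathbb E(d\mathbb P^*/d\mathbb P)^2=\prod_s(1+\sigma^2z_s^2)\le e^{C\omega^6}$. By Cauchy–Schwarz, the untilted probability of switching is at least $c\eta^2e^{-C\omega^6}=W^{-o(1)}$. □

## B Anti-concentration

We use the Fourier method of Halász [11]. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the Euclidean distance to the integer lattice. Let $\Lambda$ be a list of $n$ functionals, each of which is a coordinate of some $p_t$ or is some $J_t$. For $\xi\in\mathbb T^n$ put
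$$Q_\ell(\xi)=\sum_{j=1}^W\|\xi\cdot\Lambda(h_j^\ell)\|^2,\qquad Z_\ell(\lambda)=\int_{\mathbb T^n}e^{-\lambda Q_\ell(\xi)}\,d\xi .$$
A single weight satisfies $|\mathbb Ee^{2\pi iw\theta}|\le e^{-c\|\theta\|^2}$. Suppose $\Lambda$ is determined by $\mathcal E_\ell$, and $G$ is a sum of $m$ conditionally independent copies of $g^{\ell+1}$. Fourier inversion gives
$$\max_k\ \mathbb P(\Lambda(G)=k\mid\mathcal E_\ell)\le Z_\ell(cm).\tag{6}$$
The next lemma carries such bounds through a ReLU layer.

**Lemma 3.** *Let $2\le\ell\le L-1$, and let $\Lambda$ be determined by $\mathcal E_{\ell-1}$, with $n\le L\delta W$. With conditional probability at least $1-e^{-cW}$,*
$$\sum_{j\notin D}\|\xi\cdot\Lambda(h_j^\ell)\|^2\ge cW\min(1,Q_{\ell-1}(\xi))-W^{-L}$$
*holds for all $\xi$ and all $D\subset\{1,\dots,W\}$ with $\#D\le\delta W$. In particular,*
$$Z_\ell(\lambda)\le3\big(Z_{\ell-1}(cW\lambda)+e^{-cW\lambda}\big)\qquad(0<\lambda\le W^L).\tag{7}$$

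*Proof.* Fix $\xi$ and write $X=\xi\cdot\Lambda(g^\ell)=\sum_{s=0}^Ww_s\theta_s$. Put $Q=\sum_s\|\theta_s\|^2\ge Q_{\ell-1}(\xi)$. Then
$$2\pi^2\,\mathbb E\|X\|^2\ge1-\mathbb E\cos2\pi X\ge c\min(1,Q).$$
Taking representatives $\theta_s\in[-\frac12,\frac12]$ gives $\mathbb E\|X\|^4\le C\min(1,Q)^2$. By the Paley–Zygmund inequality, $\|X\|^2\ge c\min(1,Q)$ with probability at least $c$.

Since $g=g_+-(-g)_+$, one of $\|\xi\cdot\Lambda((\pm g^\ell)_+)\|$ is at least $\|X\|/2$. The two have the same law. So each $j$ independently satisfies $\|\xi\cdot\Lambda(h_j^\ell)\|^2\ge c\min(1,Q)$ with probability at least $c$. Except with probability $e^{-cW}$, at least $cW$ indices do so. Removing $D$ loses only $o(W)$ of them.

Both sides of the claimed inequality are $W^C$-Lipschitz in $\xi$. A union bound over a net of size $W^{Cn}=e^{O(W/\log W)}$ finishes the proof. □

**Lemma 4.** *Let $3\le\ell\le L-1$. It is likely that $\mathcal E_{\ell-1}$ has the following property. For all points $t_1<\dots<t_r$ in distinct cells, and all nonzero integer vectors $p_i\perp u(t_i)$,*
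$$\mathbb P\big(p_{t_i}(g^\ell)=p_i\text{ for all }i\mid\mathcal E_{\ell-1}\big)\le W^{-(\ell-1-o(1))r}.$$

*Proof.* We may assume $|p_i|\le W^L$, which leaves $\exp(O(\log^3W))$ tuples. For each tuple take $\Lambda=(p_{t_1},\dots,p_{t_r})$.

**Step 1: (the second layer)** It is likely that each $\alpha\in\{-N,\dots,N\}^2$ occurs $(1+o(1))W/q^2$ times as a weight vector in the first layer. Fix such an $\mathcal E_1$. Then
$$g^2=\sum_\alpha X_\alpha\langle\alpha,u\rangle_++w_0h_0^1,\tag{8}$$
where the $X_\alpha$ are independent sums of $(1+o(1))W/q^2$ weights. By the local limit theorem, every value of $(X_\alpha)$ with entries in $[-\sqrt W,\sqrt W]$ has probability at least $cW^{-q^2/2}$.

**Step 2: (a lower bound on $Q_2$)** Fix $\xi=(\xi_1,\dots,\xi_r)\in(\mathbb T^2)^r$. Choose $i$ so that $\Xi=\xi_i+\dots+\xi_r$ has the largest norm. Then $\|\xi\|^2\le4r\|\Xi\|^2$. Let $I_\tau$ be the cell containing $t_i$, and put $M=\lfloor\eta^2\sqrt W\rfloor$.

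Let $P$ range over an $M\times M$ square of lattice points within distance $2M$ of $\frac12\sqrt We_\tau$. Set
$$X_{(-1,0)}=-P_1,\qquad X_{(0,1)}=P_2 .$$
Let $X_{(1,0)}-P_1$ and all remaining $X_\alpha$ range over $\{1,\dots,M\}$. This describes $M^{q^2}$ distinct values of $(X_\alpha)$. For each of them,
$$g^2=\langle P,u\rangle+O(M)=\tfrac12\sqrt W\big(\sin(t-y_\tau)+O(\eta^2)\big),$$
where the remainder $O(M)$ does not depend on $P$. By (3), $g^2$ switches at $\tau$. Therefore $\xi\cdot\Lambda((g^2)_+)=\Xi\cdot P+\theta'$, with $\theta'$ independent of $P$.

We may assume $\Xi\neq0$. Let $\theta$ be the coordinate of $\Xi$ with the larger norm. Shifting the corresponding coordinate of $P$ by $\lfloor\min(M/2,1/(2\|\theta\|))\rfloor$ changes $\Xi\cdot P$ by at least $c\min(1,M\|\Xi\|)$ in $\mathbb T$. So at least a quarter of the points $P$ satisfy $\|\Xi\cdot P+\theta'\|\ge c\min(1,M\|\Xi\|)$.

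Thus each second-layer neuron contributes at least $W^{-o(1)}\min(1,W\|\xi\|^2)$ to $Q_2(\xi)$, with probability at least $c\eta^{2q^2}$. Chernoff's inequality has failure probability $\exp(-W^{1-o(1)})$ here. This allows a union bound over all tuples and over a net of $\xi$. Hence it is likely that, for all tuples and all $\xi$,
$$Q_2(\xi)\ge W^{1-o(1)}\min(1,W\|\xi\|^2)-W^{-L}.$$

**Step 3: (conclusion)** Integrating over $\mathbb T^{2r}$ gives, for $\lambda\le W^L$,
$$Z_2(\lambda)\le3\big(W^{o(1)}/(\lambda W^2)\big)^r+3\exp(-\lambda W^{1-o(1)}).$$
By a union bound, it is likely that (7) holds for all tuples and layers. Applying it $\ell-3$ times gives $Z_{\ell-1}(c)\le W^{-(\ell-1-o(1))r}$. The exponential terms are negligible because $r\le T$. Now use (6). □

If $g_j^\ell$ crosses $I_\tau$, its *first zero* there is the least $t\in I_\tau$ with $g_j^\ell(t)=0$. The germ at this point is $n\nu_t$ with $n\ne0$. We call the first zero *isolated* if $|n|\le W^\varepsilon$ and $t$ is not a zero of any other neuron in layers $1,\dots,\ell$. By (2), an isolated zero is not a breakpoint of $g_j^\ell$, so it is a breakpoint of $h_j^\ell$.

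**Lemma 5.**

*(a) For $3\le\ell\le L-1$, the probability that $g_j^\ell$ crosses $I_\tau$ with a non-isolated first zero is at most $W^{-c}$.*

*(b) Let $\ell\le L-2$, and let $t$ be a breakpoint of some $h_j^\ell$, determined by $\mathcal E_\ell$. Given $\mathcal E_\ell$, it is a breakpoint of $f$ with probability $1-O(W^{-1/2})$.*

*(c) An isolated zero of $g_j^{L-1}$ is a breakpoint of $f$ if $v_j\ne0$.*

*Proof.* (a) Let $\mathcal X$ be the set of zeros of the other neurons in layers $1,\dots,\ell$. By Lemma 1, it is likely that $\#\mathcal X\le W^{1+\varepsilon}$. By Lemma 2, we may restrict attention to germs of norm at most $R_\ell$. Condition on the other neurons. On the likely event of Lemma 4, each vector is the germ at the first zero with probability at most $W^{-(\ell-1)+o(1)}$.

At most $\sum_{n>W^\varepsilon}C(R_\ell/n)^2\le CR_\ell^2W^{-\varepsilon}$ of these vectors have $|n|>W^\varepsilon$. At most $2W^{1+2\varepsilon}$ have $|n|\le W^\varepsilon$ and $t\in\mathcal X$. Since $\ell\ge3$, the claim follows.

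(b) A neuron $g$ of the next layer has $J_t(g)\ne0$ with probability at least $2/3$. Using $g=g_+-(-g)_+$ and symmetry, $J_t(g_+)\ne0$ with probability at least $1/3$. So, except with probability $e^{-cW}$, every later hidden layer has at least $W/4$ outputs with a breakpoint at $t$. Fourier inversion in the $v_s$ and Hölder's inequality then give
$$\mathbb P(J_t(f)=0\mid\mathcal E_{L-1})\le\int_{\mathbb T}e^{-cW\|\xi\|^2}\,d\xi=O(W^{-1/2}).$$

(c) By (2), no other output of the last hidden layer has a breakpoint there. □

## C Counting the breakpoints

Let $K_2$ be the number of distinct points outside $\mathcal Z$ that are zeros in layer $2$. Let $S_2(\tau)$ be the set of these points in $I_\tau$.

For $3\le\ell\le L-1$, let $K_\ell$ be the number of pairs (neuron, zero) in layer $\ell$. Let $S_\ell(\tau)$ be the set of isolated first zeros of layer $\ell$ in $I_\tau$. For $\ell=L-1$, both definitions include only the neurons with $v_j\ne0$.

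Finally, put $K'_\ell=\sum_\tau\#S_\ell(\tau)$, so that $K'_\ell\le K_\ell$.

*Proof of Theorem 2.* By (2), $B(\Phi)\le q^2+\sum_\ell K_\ell$. The sets $S_\ell(\tau)$ are disjoint. By Lemma 5(b) and (c), the expected number of their points that are not breakpoints of $f$ is $o(W)$. Since $\sum_\ell\kappa_\ell=L-3+\gamma-1/q$, the theorem follows from Proposition 1. □

**Proposition 1.** *For $2\le\ell\le L-1$, both $K_\ell/W$ and $K'_\ell/W$ tend to $\kappa_\ell$ in $L^1$.*

*Proof.* By Lemma 2(b) and Chernoff's inequality, it is likely that
$$\text{each cell is crossed by }(1+o(1))W\delta/\pi\text{ neurons of each layer }2,\dots,L-1.\tag{9}$$

**Step 1: (layers $\ell\ge3$)** By (9), Lemma 5(a) and Markov's inequality, $K'_\ell/W\to\kappa_\ell$ in probability. For the last hidden layer we also use that each $v_j$ is independently nonzero with probability $1-1/q$. Lemma 1 gives $\mathbb EK_\ell\le\kappa_\ell W$. Together with $0\le K'_\ell\le K_\ell$, this proves both limits in $L^1$.

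**Step 2: (a local limit for layer $2$)** Fix $\mathcal E_1$ as in (8). For $t\notin\mathcal Z$, the germ $p_t(g^2)$ is the sum of $X_\alpha\alpha$ over the $\alpha$ with $\langle\alpha,u(t)\rangle>0$, plus a bounded bias term. Exactly one of each nonzero pair $\pm\alpha$ occurs, and the average of $\alpha\alpha^{\mathsf T}$ is $\sigma^2\,\mathrm{Id}$. The covariance is therefore $\frac12\sigma^4W(\mathrm{Id}+o(1))$.

The sum includes $(0,1)$ and one of $\pm(1,0)$, so its characteristic function is bounded by $e^{-cW\|\xi\|^2}$. The central limit theorem, Fourier inversion and dominated convergence give
$$\mathbb P(p_t(g^2)=p\mid\mathcal E_1)=\frac{\exp(-|p|^2/(\sigma^4W))+o(1)}{\mu W},$$
uniformly in $p$. This is also uniform in $t$, because the germ is constant on each of the finitely many components of $(0,\pi)\setminus\mathcal Z$.

**Step 3: (collisions)** For rational $t\notin\mathcal Z$, put $s_t=|\nu_t|^2/(\sigma^4W)$ and
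$$\rho_t=\sum_{n\ne0}\mathbb P(p_t(g^2)=n\nu_t\mid\mathcal E_1).$$
Then $\mathbb E[K_2\mid\mathcal E_1]=\sum_t(1-(1-\rho_t)^W)$.

Fix an integer $M$. Define $\rho'_t$ by keeping only the terms with $|n|\le M$ when $s_t\in[1/M,M]$, and put $\rho'_t=0$ otherwise. In the first case Step 2 gives
$$W\rho'_t=\psi_M(s_t)+o(1),\qquad\psi_M(s)=\frac2\mu\sum_{n=1}^Me^{-n^2s}.$$
Primitive vectors have density $6/\pi^2$ in large discs. Counting them up to sign, the number of rational $t$ with $s_t\le s$ is $(3\mu s/\pi^2+o(1))W$. Consequently,
$$\sum_t\rho'_t\to\frac{3\mu}{\pi^2}\int_{1/M}^M\psi_M,\qquad\frac1W\sum_t\big(1-(1-\rho'_t)^W\big)\to\frac{3\mu}{\pi^2}\int_{1/M}^M\big(1-e^{-\psi_M}\big).$$
As $M\to\infty$, these limits tend to $1$ and $\gamma$ respectively.

Lemma 1 gives $\mathbb E\sum_t\rho_t\le1$. So $\limsup_W\mathbb E\sum_t(\rho_t-\rho'_t)$ tends to $0$ as $M\to\infty$. The map $\rho\mapsto1-(1-\rho)^W$ is $W$-Lipschitz, hence $\mathbb E[K_2\mid\mathcal E_1]/W\to\gamma$ in probability.

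**Step 4: (conclusion)** A second-layer neuron has at most $q^2+1$ zeros outside $\mathcal Z$. Thus $K_2\le CW$, and the Efron–Stein inequality gives $\operatorname{Var}(K_2\mid\mathcal E_1)\le CW$. This proves the limit for $K_2$. By Lemma 1 and (9), the expected number of second-layer zeros outside the cells is $o(W)$. This proves the limit for $K'_2$. □

## D The information content

Put $W^*=\lfloor W/\log W\rfloor$ and $f^*=\sum_{j=1}^{W^*}v_jh_j^{L-1}$. Let $U_j^\ell=w_j^\ell$ for $\ell\le L-2$, and let $U_j^{L-1}=(w_j^{L-1},v_j)$.

*Proof of Theorem 1.* We use three propositions, proved below.

- Proposition 2 places $f$ in a small set with probability tending to one.
- Proposition 3 bounds the information carried by the positions of the breakpoints.
- Proposition 4 bounds the information carried by the sizes of the jumps, using only $f^*$.

**Step 1: (the entropy)** Reveal the layers $1,\dots,L-2$ in order. Then reveal $v_0$ and the $U_j^{L-1}$ with $j>W^*$. At that point $f$ and $f^*$ determine each other. For independent variables $U_j$, we have $\mathbf I(f;(U_j)_j)\ge\sum_j\mathbf I(f;U_j)$. The chain rule therefore gives
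$$\mathbf H(f)\ge\sum_{\ell=3}^{L-1}\ \sum_{j>W^*}\mathbf I(f;U_j^\ell\mid\mathcal E_{\ell-1})+\mathbf H(f^*\mid\mathcal E_{L-2}).$$
Put $X=\iota(\Phi)/(W\log W)$. By Propositions 3 and 4 and formula (1), letting $\varepsilon\to0$ gives $\liminf\mathbb EX\ge c_L$.

**Step 2: (the upper tail)** Take the set $\mathcal G$ of Proposition 2. Its elements of probability less than $W^{-\varepsilon W}/\#\mathcal G$ have total probability at most $W^{-\varepsilon W}$. Since $\varepsilon$ is arbitrary, $(X-c_L)_+\to0$ in probability.

**Step 3: (uniform integrability)** A realization is determined by its germ near $t=0$ and its set of nonzero jumps. So at most $W^{C(m+1)}$ realizations have $m$ breakpoints. After enlarging $C$, the sum of $W^{-C(B+1)}$ over all realizations is at most $1$. Hence
$$\mathbb P\big(\iota(\Phi)>C(B(\Phi)+1)\log W+x\big)\le e^{-x}\qquad(x\ge0).$$
By Theorem 2, $B(\Phi)/W$ is uniformly integrable, and therefore so is $X$. Step 2 now gives $\mathbb E(X-c_L)_+\to0$. Together with Step 1, this proves $\mathbb E|X-c_L|\to0$. □

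*Proof of Corollary 1.* At most $W^{(c_L+\varepsilon)W}$ functions have probability at least $W^{-(c_L+\varepsilon)W}$. By Theorem 1, they carry probability $1-o(1)$. Conversely, the functions of probability above $W^{-(c_L-\varepsilon)W}$ carry probability $o(1)$. So any set of at most $W^{(c_L-2\varepsilon)W}$ functions carries probability $o(1)$. □

**Proposition 2** (Upper bound). *There is a set $\mathcal G$ of functions with $\mathbb P(f\in\mathcal G)\to1$ and $\log\#\mathcal G\le(c_L+O(\varepsilon))W\log W$.*

*Proof.* **Step 1: (most jumps are short)** Let $n(t)$ be the number of hidden neurons with a zero at $t$. Put $d_\ell(t)^2=\sum_j|\Delta_t(h_j^\ell)|^2$ and $d_0=0$. On the event of Lemma 2(a), inequality (2) gives
$$d_\ell(t)\le C\sqrt W\,d_{\ell-1}(t)+R_\ell\sqrt{n(t)},$$
and hence
$$d_{L-1}(t)\le C\sqrt{n(t)}\,W^{(L-2)/2}\log W .$$
Also $\mathbb E[|\Delta_t(f)|^2\mid\mathcal E_{L-1}]=\sigma^2d_{L-1}(t)^2$.

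Put $R=W^{(L-2)/2+2\varepsilon}$. If $n(t)\le W^\varepsilon$, then $|\Delta_t(f)|>R$ has conditional probability at most $W^{-\varepsilon}$. Moreover, $\mathbb E\sum_tn(t)\le LW$ by Lemma 1. So, with probability tending to one, at most $W^{1-\varepsilon/2}$ breakpoints lie in $\mathcal Z$ or have a jump longer than $R$. Call these breakpoints exceptional.

**Step 2: (counting)** Every other breakpoint is counted by some $K_\ell$; assign it to one such layer. Its jump is a multiple of a primitive vector of norm at most $R_\ell$, and has norm at most $R$. The number of such vectors is at most
$$\sum_{0<|\nu|\le R_\ell}\frac{2R}{|\nu|}\le CRR_\ell\le W^{(L+\ell-3)/2+3\varepsilon}=:M_\ell .$$
By Proposition 1, with probability tending to one, at most $m=(\kappa_\ell+\varepsilon)W$ breakpoints are assigned to layer $\ell$. The logarithm of the number of possible sets of their jumps is at most
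$$m\log(eM_\ell/m)=\Big(\kappa_\ell\frac{L+\ell-5}{2}+O(\varepsilon)\Big)W\log W .$$
The exceptional jumps and the initial germ add $o(W\log W)$. Summing over $\ell$ and using (1) finishes the proof. □

**Proposition 3** (Positions). *For $3\le\ell\le L-1$,*
$$\mathbf I(f;U_j^\ell\mid\mathcal E_{\ell-1})\ge\big(\kappa_\ell(\ell-2)-O(\varepsilon)\big)\log W .$$

*Proof.* If $g_j^\ell$ crosses $I_\tau$, let $Y_\tau$ be its germ at the first zero there. Otherwise put $Y_\tau=0$. If $\ell=L-1$ and $v_j=0$, put all $Y_\tau=0$. The vector $Y=(Y_\tau)$ is a function of $U_j^\ell$ and $\mathcal E_{\ell-1}$. Let $r$ be its number of nonzero entries.

**Step 1: ($Y$ has large entropy)** On a likely event, Lemma 2(b) gives $\mathbb E[r\mid\mathcal E_{\ell-1}]=\kappa_\ell+o(1)$. On a likely event, Lemma 4 bounds the conditional probability of each value of $Y$ by $W^{-(\ell-1-o(1))r}$. Therefore
$$\mathbf H(Y\mid\mathcal E_{\ell-1})\ge\big(\kappa_\ell(\ell-1)-o(1)\big)\log W .$$

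**Step 2: ($f$ leaves few choices for $Y$)** Give the cell $I_\tau$ type $0$ if $Y_\tau=0$. Otherwise give it type $1$ if the first zero is isolated, is a breakpoint of $f$, and $B(\Phi)\le W^{1+\varepsilon}$. In all remaining cases give it type $2$. By Lemmas 1 and 5, type $2$ has probability at most $W^{-c}$.

The probabilities $x_\tau=\mathbb P(Y_\tau\ne0)$ have sum at most $\kappa_\ell\le1$, by Lemma 1. By concavity, the types have total entropy at most $\sum_\tau x_\tau\log(2e/x_\tau)\le\log(2eT)$.

Given $f$, an entry of type $1$ has at most $2W^{1+2\varepsilon}$ possible values. An entry of type $2$ has at most $W^C$. Thus
$$\mathbf H(Y\mid f)\le\log(2eT)+\kappa_\ell\log(2W^{1+2\varepsilon})+CTW^{-c}\log W .$$
Since $\mathbf I(f;U_j^\ell\mid\mathcal E_{\ell-1})\ge\mathbf H(Y\mid\mathcal E_{\ell-1})-\mathbf H(Y\mid f)$, the claim follows. □

**Proposition 4** (Sizes of the jumps).
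$$\mathbf H(f^*\mid\mathcal E_{L-2})\ge\Big(\sum_{\ell=2}^{L-2}\kappa_\ell\frac{L-1-\ell}{2}-O(\varepsilon)\Big)W\log W .$$

*Proof.* **Step 1: (one cell)** Fix $\tau$ and write $S_\ell=S_\ell(\tau)$. For $2\le\ell\le L-2$, let $\Lambda^\ell$ list the functionals $J_t$ with $t\in S_2\cup\dots\cup S_\ell$. This list is determined by $\mathcal E_\ell$. In this proof, $Q_\ell$ and $Z_\ell$ are formed with $\Lambda^\ell$.

Let $D$ be the set of $j$ such that $h_j^\ell$ has a breakpoint in $S_\ell$. No point of $S_\ell$ is a zero in an earlier layer. So $j\in D$ exactly when $g_j^\ell$ has a zero in $S_\ell$. Such a neuron crosses $I_\tau$ and has exactly one zero in $S_\ell$. For $\ell=2$ this holds because its germ is constant on the cell, and for $\ell\ge3$ it follows from isolation. By (9), it is likely that $\#S_\ell\le\#D\le\delta W$.

For each $t\in S_\ell$ choose $j(t)\in D$ with $k_t:=J_t(h_{j(t)}^\ell)\ne0$. These indices are distinct. Write $\xi=(\xi',(\xi_t)_{t\in S_\ell})$. For $j\notin D$, the value $\xi\cdot\Lambda^\ell(h_j^\ell)$ involves only $\xi'$. For $\ell\ge3$, Lemma 3 applied to $\Lambda^{\ell-1}$ therefore shows that it is likely that
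$$Q_\ell(\xi)\ge cW\min(1,Q_{\ell-1}(\xi'))-W^{-L}+\sum_{t\in S_\ell}\|k_t\xi_t+\theta_t(\xi')\|^2$$
for all $\xi$. Here $\theta_t(\xi')=\xi'\cdot\Lambda^{\ell-1}(h_{j(t)}^\ell)$. For $\ell=2$ we simply have $Q_2(\xi)\ge\sum_t\|k_t\xi_t\|^2$.

For every nonzero integer $k$ and every $\theta$, we have $\int_{\mathbb T}e^{-\lambda\|k\xi+\theta\|^2}d\xi\le\sqrt{\pi/\lambda}$. Integrating first over the $\xi_t$ gives, for $\lambda\le W^L$,
$$Z_2(\lambda)\le(\pi/\lambda)^{\#S_2/2},\qquad Z_\ell(\lambda)\le3(\pi/\lambda)^{\#S_\ell/2}\big(Z_{\ell-1}(cW\lambda)+e^{-cW\lambda}\big).$$
Start at layer $L-2$ with $\lambda=cW^{1-\varepsilon}$. Layer $\ell$ then receives a parameter of order $W^{L-1-\ell-\varepsilon}$. The error terms are $O(\exp(-cW^{2-\varepsilon}))$, which is negligible because $\#S_\ell\le\delta W$. So it is likely that, for all $\tau$,
$$Z_{L-2}(cW^{1-\varepsilon})\le V_\tau:=C\prod_{\ell=2}^{L-2}W^{-\left(\frac{L-1-\ell}{2}-\varepsilon\right)\#S_\ell(\tau)}.\tag{10}$$

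From now on, fix an $\mathcal E_{L-2}$ that satisfies (10), and Lemma 2(c) for layer $L-1$. All probabilities and entropies below are conditional on it.

**Step 2: (a group of neurons for each cell)** Give $j\le W^*$ the label $\tau$ if $v_j=1$ and $g_j^{L-1}$ switches at $\tau$. Give it the label $0$ if there is no such $\tau$. Let $G_\tau$ be the set of indices with label $\tau$, and put $G=(G_0,\dots,G_T)$.

Each nonzero label has probability at least $W^{-o(1)}$. By Chernoff's inequality, with probability $1-o(1)$ we have $\#G_\tau\ge W^{1-\varepsilon}$ for all $\tau\ge1$. Call such a partition *full*. Let $\Omega$ be the list of the $U_j^{L-1}$ with $j\in G_0$.

**Step 3: (a triangular system)** Fix a possible value of $(G,\Omega,f^*)$. If it occurs, then on the cell $I_\tau$,
$$f^*=\sum_{j\in G_0}v_jh_j^{L-1}+\sum_{\tau'=1}^{\tau}\ \sum_{j\in G_{\tau'}}g_j^{L-1}.$$
To bound the probability of this value, we keep these equations and the prescribed value of $\Omega$. We drop the requirement that the neurons actually have their labels. The rows in the fixed sets $G_1,\dots,G_T$ are then independent and uniform.

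Reveal these groups in order. Once the earlier groups are known, the equation on $I_\tau$ prescribes all jumps of $\sum_{j\in G_\tau}g_j^{L-1}$ in that cell. If $G$ is full, (6) and (10) bound the probability of this by $V_\tau$. Each $U_j^{L-1}$ has $W+2$ entries, so the fixed value has probability at most
$$q^{-(W+2)\#G_0}\prod_\tau V_\tau .$$
For any $G$, full or not, its probability is at most $q^{-(W+2)\#G_0}$.

**Step 4: (conclusion)** Taking expected logarithms gives
$$\mathbf H(G,\Omega,f^*)\ge(W+2)\log q\cdot\mathbb E\#G_0+(1-o(1))\sum_\tau\log(1/V_\tau).$$
On the other hand,
$$\mathbf H(G,\Omega)\le W^*\log(T+1)+(W+2)\log q\cdot\mathbb E\#G_0 .$$
Since $\mathbf H(f^*)\ge\mathbf H(G,\Omega,f^*)-\mathbf H(G,\Omega)$, we obtain
$$\mathbf H(f^*)\ge(1-o(1))\sum_{\ell=2}^{L-2}\Big(\frac{L-1-\ell}{2}-\varepsilon\Big)K'_\ell\log W-o(W).$$
Averaging over $\mathcal E_{L-2}$ and applying Proposition 1 completes the proof. □
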